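# A Short Proof of the Dwell-Time Bounds for Event-Triggered Desynchronisation of Oscillator Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An event-triggered controller can be implemented only if its updates are separated in time. Yang, Zhang, Lamb, Voon, Schöll and Lin gave explicit dwell times for static, dynamic and mean-field desynchronising feedback in networks of phase oscillators with a common frequency. We derive all three bounds from one application of the mean value theorem, and improve the dynamic one. We assume what their argument uses: a two-sided bound on the coupling, a nonzero initial order parameter and, for the dynamic law, a threshold $\delta<1$. Their statement prints only a one-sided coupling bound. Under that bound the explicit constants can fail, but a separate argument shows that a uniform dwell time still exists. Two-oscillator examples show that neither $\delta<1$ nor the common frequency can be dropped in general from their dwell-time results.

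**Key words.** Event-triggered control, Desynchronisation, Order parameter, Dwell time, Zeno behaviour

## 1. Introduction

Suppressing synchrony in a population of oscillators is a control problem with applications such as deep brain stimulation, where each update of the input has a cost. Yang et al. [1] proposed to update the input only when the squared Kuramoto order parameter $Q$ has changed by a prescribed fraction. Their central result, [1, Theorem 4.1], gives explicit lower bounds on the time between updates for three feedback laws. It thereby excludes Zeno behaviour, that is, infinitely many updates in finite time.

The proof in [1], the only one we know, follows the method of Tabuada [2]; see also [3]. It differentiates the error ratio $|Q(t_k)-Q(t)|/Q(t)$ and sets up a comparison equation for each law. For the static and dynamic laws these are Riccati equations, which are solved by partial fractions.

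We show that the error ratio and the comparison equations are unnecessary. Between two events, every one of the three laws satisfies
$$|\dot Q|\le \alpha Q+\beta Q(t_k),$$
so $\log(\alpha Q+\beta Q(t_k))$ moves with speed at most $\alpha$. The trigger prescribes how far this quantity must move, and the dwell time is distance divided by speed.

The ingredients are elementary and have precedents. Linear differential inequalities involving the last sample are familiar from self-triggered control [4], and sampling on level sets of a Lyapunov function appears in [5]. Our estimates of the static and dynamic inputs are those of [1]. For the mean-field law we use an inequality found in Verwoerd and Mason [6], whose one-line proof we include.

Section 2 fixes the model, and Section 3 briefly treats continuous feedback. Section 4 contains the main theorem and its proof, which depends only on Section 2. Section 5 examines the differences between the hypotheses printed in [1] and those used there, and Section 6 concludes.

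## 2. Problem formulation and preliminaries

As in [1, Hypothesis 2.1], the network is described by its phase equations on the torus $\mathbb T^N$,
$$\dot\theta_j=\omega_j+F_j(\theta)+b_j(\theta_j)u_j,\qquad F_j(\theta)=\sum_{l=1}^N A_{jl}\Gamma(\theta_l,\theta_j),\qquad j=1,\dots,N. \tag{2.1}$$

**Hypothesis 2.1.** The coupling $F$ is Lipschitz on $\mathbb T^N$. The gains $b_j$ are continuous, and $0<b_{\min}\le|b_j|\le b_{\max}$.

We write $\langle a\rangle=\frac1N\sum_j a_j$ and multiply vectors componentwise.

**Definition 2.2.** The order parameter $R$, the synchronisation strength $Q$ and the real mean fields $p_j,s_j$ are given by
$$R=\langle e^{\mathrm i\theta}\rangle,\qquad Q=|R|^2\le1,\qquad p_j+\mathrm is_j=Re^{-\mathrm i\theta_j}.$$

Averaging the last identity gives $\langle p\rangle=Q$ and $\langle s\rangle=0$. Taking moduli and using $\langle p^2\rangle\ge\langle p\rangle^2$ gives
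$$p_j^2+s_j^2=Q,\qquad \langle s^2\rangle=Q-\langle p^2\rangle\le Q-Q^2\le\tfrac14 . \tag{2.2}$$
Since $\partial Q/\partial\theta_j=2s_j/N$, we also have
$$\dot Q=2\langle s\dot\theta\rangle . \tag{2.3}$$
A common frequency contributes nothing to (2.3), because $\langle s\rangle=0$.

We distinguish two conditions on the coupling, each required on all of $\mathbb T^N$ with a constant $M\ge0$:
$$\langle sF\rangle\le M\langle s^2\rangle\qquad\text{(one-sided)}, \tag{2.4}$$
$$|\langle sF\rangle|\le MQ\qquad\text{(two-sided)}. \tag{2.5}$$

**Remark 2.3.** The condition printed in [1] is (2.4). The dwell-time proof there applies it inside an absolute value [1, Eq. (4.2)], and the numerical test in [1, Section 6.1] also concerns $|\langle sF\rangle|\le M\langle s^2\rangle$. By (2.2), that inequality implies (2.5) with the same $M$.

## 3. Control laws for desynchronisation

The sampled laws are modelled on the continuous feedback of [1, Theorem 3.1]. We include that result for completeness. The decay inequality below is the one in [1]. Solutions are understood in the sense of Filippov, with $\operatorname{sgn}0=[-1,1]$.

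**Theorem 3.1.** *Assume Hypothesis 2.1, condition (2.4) and $\max_j\omega_j-\min_j\omega_j\le\Omega$. Let $\kappa>M$ and*
$$u_j=-\frac{\kappa s_j+\frac\Omega2\operatorname{sgn}s_j}{b_j(\theta_j)}.$$
*Then $Q$ is nonincreasing and $s_j(t)\to0$ for every $j$. If initially $Q<N^{-2}$, then $Q(t)\to0$. In particular, the set $\{Q=0\}$ is asymptotically stable.*

*Proof.* Subtracting the midpoint of the frequencies shows that they contribute at most $\Omega\langle|s|\rangle$ to (2.3). The sign term cancels this, so $\dot Q\le-2(\kappa-M)\langle s^2\rangle$. Thus $\langle s^2\rangle$ is integrable in time. It is also Lipschitz in time, so it tends to zero.

At any limit point of the trajectory, $s=0$. If $R\ne0$ there, then $e^{\mathrm i\theta_j}=\pm R/|R|$ for every $j$, so $N|R|$ is a positive integer. This is impossible when $Q<N^{-2}$. ∎

## 4. Desynchronisation with event-triggered control

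Fix $\kappa,\rho,\delta>0$. Write $Q_k=Q(t_k)$ and define the triggering times by
$$t_{k+1}=\inf\{t>t_k:\ |Q(t)-Q_k|=\delta Q(t)\},\qquad\inf\emptyset=\infty. \tag{4.1}$$
For a signal $g$, let
$$I_k[g]=\int_{t_{k-1}}^{t_k}e^{-\rho(t_k-\tau)}g(\tau)\,\mathrm d\tau,\qquad\text{so that}\qquad |I_k[g]|\le\frac1\rho\max_{[t_{k-1},t_k]}|g| .$$
We set $t_{-1}=t_0$, so that the filters start from zero. On $[t_k,t_{k+1})$, the three laws of [1] are
$$u_j(t)=-\frac{\kappa}{b_{\max}}\times\begin{cases}s_j(t_k)&\text{(static)},\\ I_k[s_j]&\text{(dynamic)},\\ I_k[\sigma_1]\,s_j(t)+I_k[\sigma_2]\,p_j(t)&\text{(mean-field)},\end{cases} \tag{4.2}$$
where $\sigma_1=2\langle s^2\rangle$ and $\sigma_2=2\langle sp\rangle$. We require $Q_0>0$, since along a solution with $Q\equiv0$ the rule (4.1) returns $t_1=t_0$.

**Theorem 4.1.** *Assume Hypothesis 2.1, condition (2.5), $\omega_j\equiv\omega$ and $Q_0>0$. For the dynamic law, assume also $\delta<1$. Then consecutive triggering times satisfy $t_{k+1}-t_k\ge T>0$, where*
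$$T=\begin{cases}\dfrac1{2M+\kappa}\,\log\dfrac{1+\delta}{1+\frac{\kappa\delta}{2(M+\kappa)}}&\text{(static)},\\[4mm] \dfrac1{2M+\kappa/\rho}\,\log\dfrac{1+\delta}{1+\frac{\kappa\delta(1+\delta)}{2(M\rho(1-\delta)+\kappa)}}&\text{(dynamic)},\\[4mm] \dfrac{\log(1+\delta)}{2(M+\kappa/\rho)}&\text{(mean-field)}.\end{cases}$$
*In particular, Zeno behaviour does not occur.*

*Proof.* If $Q_k>0$, then (4.1) and continuity give
$$(1-\delta)Q(t)\le Q_k\le(1+\delta)Q(t)\qquad(t_k\le t\le t_{k+1}), \tag{4.3}$$
and $Q_k=(1\pm\delta)Q_{k+1}$ when $t_{k+1}$ is finite. By induction, every $Q_k$ is positive.

On $[t_k,t_{k+1})$ we have $|b_ju_j|\le c\sqrt Y$, with $c$ and $Y$ as follows.

| Law | $c$ | $Y$ | $\alpha$ | $\beta$ |
|---|---|---|---|---|
| static | $\kappa$ | $Q_k$ | $2M+\kappa$ | $\kappa$ |
| dynamic | $\kappa/\rho$ | $\frac{1+\delta}{1-\delta}Q_k$ | $2M+\kappa/\rho$ | $\frac{\kappa(1+\delta)}{\rho(1-\delta)}$ |
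| mean-field | $\kappa/\rho$ | $Q(t)$ | $2M+2\kappa/\rho$ | $0$ |

The first row is $|s_j|\le\sqrt Q$. For the second, (4.3) gives $Q\le\frac{1}{1-\delta}Q_{k-1}\le\frac{1+\delta}{1-\delta}Q_k$ on $[t_{k-1},t_k]$. For the third, (2.2) shows that the vector $(s_j,p_j)$ has length $\sqrt Q\le1$. Hence $(\sigma_1,\sigma_2)$ has length at most $2\langle|s|\rangle\le2\langle s^2\rangle^{1/2}\le1$, and the Cauchy–Schwarz inequality applies.

By (2.3) and (2.5), with $\alpha,\beta$ as in the table,
$$|\dot Q|\le2MQ+2c\sqrt{QY}\le(2M+c)Q+cY=\alpha Q+\beta Q_k .$$
Thus the derivative of $\log(\alpha Q+\beta Q_k)$ has modulus at most $\alpha$. Put $a=\beta/(\alpha+\beta)\in[0,1)$. If $t_{k+1}$ is finite, the mean value theorem gives
$$\alpha\,(t_{k+1}-t_k)\ \ge\ \left|\log\frac{\alpha Q_k+\beta Q_k}{\alpha Q_{k+1}+\beta Q_k}\right|=\left|\log\frac{1\pm\delta}{1\pm a\delta}\right|\ \ge\ \log\frac{1+\delta}{1+a\delta}>0 .$$
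The minus sign can occur only when $\delta<1$, and in that case the second inequality is $1-a^2\delta^2\ge1-\delta^2$. Substituting $\alpha$ and $\beta$ gives the three values of $T$. ∎

**Remark 4.2.** The static and mean-field constants are those of [1]. The dynamic constant has the same logarithm and a larger prefactor, since the prefactor in [1] is $1/\bigl(2M+\frac{2\kappa}{\rho(1-\delta)}\bigr)$. The restriction $\kappa>M$ is not needed. In [1], the quantities $\sigma_1,\sigma_2$ are defined with the factor $2/N$ but estimated with $1/N$. The bound $\langle s^2\rangle\le\frac14$ shows that the mean-field constant is valid for the law as defined.

**Remark 4.3.** Only the size of the input enters the proof, so the other normalisations mentioned in [1] are covered too. For $u_j=-\kappa s_j(t_k)/b_j(\theta_j(t_k))$, replace $\kappa$ by $\kappa b_{\max}/b_{\min}$ in the static bound. For $u_j=-\kappa I_k[b_js_j]$, replace $\kappa$ by $\kappa b_{\max}^2$ in the dynamic bound.

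## 5. The role of the hypotheses

Nothing in this section is used in the proof of Theorem 4.1. We first show that its restrictions are needed, and then recover what remains true under the one-sided condition.

### 5.1. Two coupled oscillators

Take $N=2$, $b_j\equiv1$, $t_0=0$ and $\phi=\theta_2-\theta_1$. Then
$$Q=p_1=p_2=\cos^2(\phi/2),\qquad s_1=-s_2=\tfrac12\sin\phi .$$
The positivity of $Q$ on each event interval follows from (4.3), which uses only the triggering rule.

**Example 5.1 (the explicit constants need a two-sided bound).** Let $\omega_1=\omega_2$ and $F_j=-Ks_j$ with $K>0$. This is repulsive Kuramoto coupling, and (2.4) holds with $M=0$.

Start at $\phi=\pi/2$. As long as $\phi\in[\pi/2,\pi)$, each law in (4.2) has $u_2\ge u_1$, so $\dot\phi\ge K\sin\phi$. Since $Q>0$, the solution stays in this range on every event interval. There,
$$\dot Q\le-\tfrac K2\sin^2\phi=-K(1-\cos\phi)Q\le-KQ .$$
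Hence $t_{k+1}-t_k\le K^{-1}\log(1+\delta)$ for all $k$. For large $K$ this is smaller than each of the three constants in [1], which do not depend on $K$.

**Example 5.2 (the dynamic law needs $\delta<1$).** The dynamic constant in [1] is undefined at $\delta=1$, and its derivation uses $1-\delta>0$. For $\delta\ge1$ there need not be any dwell time that is independent of the initial state.

Let $\rho=1$, $\omega_j\equiv\omega$ and $F_j=\sin2\theta_j-\omega$. Then $|F_1-F_2|\le2|\sin\phi|$, so $|\langle sF\rangle|\le2\langle s^2\rangle$. Start at $\theta_1=\arctan2\varepsilon$ and $\theta_2=\pi+\arctan\varepsilon$, with $\varepsilon>0$ small. Put $x=\pi-\phi$, so that $Q=\sin^2(x/2)$. On $[0,t_1)$ the input vanishes and $\tan\theta_j(t)=e^{2t}\tan\theta_j(0)$. Therefore
$$\tan x=\frac v{1+2v^2},\qquad v=\varepsilon e^{2t}.$$
Since $\delta\ge1$, an event requires $Q$ to fall to $Q_k/(1+\delta)$. So $x(t_1)$ is of order $\varepsilon$ and $v(t_1)$ is of order $1/\varepsilon$. On $[t_1,t_2)$,
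$$u_2-u_1=\kappa\int_0^{t_1}\sqrt{v(\tau)/v(t_1)}\,\sin x(\tau)\,\mathrm d\tau\ge c_0\sqrt\varepsilon$$
with $c_0>0$ independent of $\varepsilon$, as one sees by keeping only the times with $1\le v\le2$. On this interval $x>0$ and $\dot x\le2x-c_0\sqrt\varepsilon$. It follows that $t_2-t_1=O(\sqrt\varepsilon)$.

**Example 5.3 (unequal frequencies).** For unequal frequencies, [1, Theorem 4.2] asserts, with the proof omitted, that Zeno behaviour is excluded for the hybrid static law
$$u_j=-\frac{\kappa}{b_{\max}}\Bigl(s_j(t_k)-\frac\Omega2\operatorname{sgn}s_j\Bigr).$$
Take $F=0$, $M=0$, $\omega_2-\omega_1=\Omega>0$, $0<\kappa<1$ and $\phi(0)=\pi/2$. While $\phi<\pi$,
$$\dot\phi=(1-\kappa)\Omega+\kappa\sin\phi(t_k)\ge(1-\kappa)\Omega .$$
But $Q>0$, and hence $\phi<\pi$, on every event interval. So infinitely many events occur before time $\pi/(2(1-\kappa)\Omega)$, and the assertion fails. Reversing or deleting the sign term only increases the lower bound on $\dot\phi$. This is an instance of the sensitivity of relative triggers to disturbances studied by Borgers and Heemels [7].

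### 5.2. The one-sided condition

Although the explicit constants fail under (2.4), a dwell time still exists. We use the Morse lemma [8, Lemma 2.2]: near a nondegenerate maximum, a smooth function equals its maximal value minus $|\xi|^2$ in suitable smooth coordinates $\xi$.

**Theorem 5.4.** *Under Hypothesis 2.1, condition (2.4) implies (2.5) with some finite constant $M'$ in place of $M$. Consequently, if (2.5) is replaced by (2.4) in Theorem 4.1 and the other assumptions are kept, the conclusion holds with $M'$ in place of $M$.*

*Proof.* Write $Dg=F\cdot\nabla g$, which is locally Lipschitz for smooth $g$. The letter $L$ denotes constants that may change from line to line. We know that $DQ=2\langle sF\rangle\le2MQ$, and must show that $DQ\ge-LQ$. By compactness, it suffices to do this near each zero $\theta^*$ of $R$.

*Coordinates.* There are smooth coordinates $(y,\xi,\eta,w)$ centred at $\theta^*$ in which
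$$Q=|y|^2+q^2,\qquad q=|\xi|^2-|\eta|^2,$$
where $\xi$ and $\eta$ have the same dimension, possibly zero.

Indeed, if the numbers $e^{\mathrm i\theta_j^*}$ span $\mathbb C$ over $\mathbb R$, then $R$ is a submersion at $\theta^*$. We take $y=(\operatorname{Re}R,\operatorname{Im}R)$ and omit $\xi,\eta$.

Otherwise the phases form two antipodal clusters of equal size. Split $R=r_+e^{\mathrm i\psi_+}-r_-e^{\mathrm i\psi_-}$ into their contributions, with $r_\pm=\frac12$ and $\psi_+=\psi_-$ at $\theta^*$. Each $r_\pm$ depends only on the phase differences within its cluster, and has a nondegenerate maximum where they vanish. The Morse lemma gives $r_+=\frac12-|\eta|^2$ and $r_-=\frac12-|\xi|^2$. We complete the coordinates by
$$y=2\sqrt{r_+r_-}\,\sin\frac{\psi_+-\psi_-}2,\qquad w=\psi_+-\psi_+(\theta^*).$$
In both cases we work in a small product of balls about the origin.

*The term $q\,Dq$.* Suppose that $\xi,\eta$ are present, since otherwise $q\equiv0$. Fix $w$, set $y=0$ and write $z=(\xi,\eta)$. On this slice $q\,Dq\le Mq^2$. As $q$ takes both signs near each point of the cone $\{q=0\}$, continuity forces $Dq=0$ on the cone.

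Now $Dq=z\cdot G(z)$, where $G=2(D\xi,-D\eta)$ is Lipschitz uniformly in $w$. Letting $z\to0$ along rays of the cone, which span the $z$-space, gives $G(0)=0$. Hence
$$|Dq(z)-Dq(z')|\le L(|z|+|z'|)\,|z-z'| .$$
Choose $z'$ on the cone by shrinking the longer of $\xi,\eta$ to the length of the shorter. Then $|z-z'|=\bigl||\xi|-|\eta|\bigr|$ and $|z'|\le|z|\le|\xi|+|\eta|$, so $|Dq|\le L|q|$ on the slice. Lipschitz continuity in $y$ gives $|Dq|\le L(|q|+|y|)$ throughout the chart. Thus $|q\,Dq|\le LQ$.

*The term $y\cdot Dy$.* We now have $y\cdot Dy=\frac12DQ-q\,Dq\le LQ$. Given $P=(y,\xi,\eta,w)$, apply this at $P'=(-y,\xi,\eta,w)$, where $Q$ has the same value. We obtain $y\cdot Dy(P')\ge-LQ$. Since $|Dy(P)-Dy(P')|\le L|y|$, also $y\cdot Dy(P)\ge-LQ$. Adding the two terms gives $DQ\ge-LQ$. ∎

## 6. Conclusion

For a common frequency, a nonzero initial order parameter and a two-sided coupling bound, the dwell times of [1] follow from one linear inequality for $\dot Q$ and the mean value theorem, with $\delta<1$ required for the dynamic law. The feedback enters only through its size. Under the one-sided coupling bound a dwell time persists, but it cannot be expressed through the one-sided constant and the control parameters alone. Like [1, Theorem 4.1], these dwell-time results concern the separation of events and do not assert that the sampled laws drive $Q$ to zero.
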